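# Exact law of reflection by a weakly disordered waveguide with gain or loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflection matrix of a semi-infinite waveguide with uniform loss or gain is determined in the weak-disorder limit, for any fixed number of modes with non-resonant wave numbers, without assuming that the modes are equivalent. The result covers the Anderson model with an odd transverse period and a generic Bloch phase, and time-reversal symmetric disorder with the covariance of the Gaussian orthogonal ensemble. With loss, the reflection matrix is distributed as $X(1+X^\dagger X)^{-1/2}$, where $X$ is the Gaussian matrix of single-scattering amplitudes. With gain it is the inverse adjoint of this matrix. If in the Anderson model the number of modes is then sent to infinity, under mild conditions on the mode velocities, the albedo of the amplifier is proportional to the area times an $H$-function of Chandrasekhar type, divided by an exponential random variable. The Lyapunov exponents of the propagating modes are obtained in closed form, in both symmetry classes and for any nonzero ratio of gain or loss to scattering. For equal mode velocities this solves a problem left open by Misirpashaev, Paasschens, and Beenakker.

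---

There are two established ways to describe reflection by a thick disordered medium that absorbs or amplifies. Radiative transfer theory keeps the direction of propagation and discards the phase. It expresses the mean reflected intensity through Chandrasekhar's $H$-function [1]. Random-matrix theory keeps the phase and discards the direction. Beenakker, Paasschens, and Brouwer [2] assumed that the $N$ modes of a waveguide are statistically equivalent, and found that the reflection eigenvalues form the Laguerre ensemble (see also Ref. [3]). They concluded that above the laser threshold the albedo grows in proportion to the illuminated area, an effect they called superreflection.

The wave equation does not satisfy this isotropy assumption, because a slow mode is scattered and amplified more per unit length than a fast one. Weak-disorder limits with unequal velocities have been derived [4,5], but explicit formulas have generally required a further hypothesis of uniformity [6]. Even in the isotropic model, the localization length with gain or loss was found for $N>1$ only in limiting regimes. Misirpashaev, Paasschens, and Beenakker [7] proposed an interpolation and left the exact solution open.

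The closest recent work concerns a wire with rotation-invariant Gaussian matrix white noise of arbitrary strength. Fyodorov [8] found the stationary law of its admittance matrix with absorption, for equal mode thresholds, with unequal ones taken up in an appendix. For the unitary class, Fyodorov and Le Doussal [9] expressed the sum of the Lyapunov exponents through a Hankel determinant, and Grabsch [10] obtained the individual exponents.

Here we solve the weak-disorder problem without the isotropy assumption, for a class of waveguides that includes independent site disorder with a generic Bloch phase. For an absorbing medium the result is
$$r=X(1+X^\dagger X)^{-1/2}\tag{1}$$
in distribution, where $X$ is Gaussian and $\langle|X_{mn}|^2\rangle\propto1/(v_m+v_n)$ for modes with velocities $v_m,v_n$. The matrix $X$ has the law of the reflection matrix in the *single-scattering* approximation, so Eq. (1) sums all orders of multiple scattering. Superreflection follows, together with its dependence on the angle of incidence. The identity behind Eq. (1) also gives the Lyapunov exponents.

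We consider the equation
$$-\psi_{x+1}-\psi_{x-1}+(T+\lambda V_x)\psi_x=(E+i\lambda^2\eta)\psi_x,\qquad\psi_x\in\mathbb C^S,\tag{2}$$
for $x\ge1$, and the same equation with $\lambda=0$ for $x\le0$. The medium absorbs if $\eta>0$ and amplifies if $\eta<0$. The modes are the eigenvectors of the Hermitian matrix $T$, with eigenvalues $t_n$. Modes $n=1,\dots,N$ propagate: $E-t_n=-2\cos k_n$ with $0<k_n<\pi$, and $v_n=2\sin k_n$. The others are evanescent, $|E-t_n|>2$. We make two assumptions.

**(A)** $\sum_nq_nk_n\notin2\pi\mathbb Z$ for all integers $q_n$ with $0<\sum_n|q_n|\le4$. In particular, the $v_n$ are distinct.

**(B)** The $V_x$ are independent, identically distributed, bounded Hermitian matrices of mean zero. For some $s>0$, some $\beta\in\{1,2\}$, and all propagating modes $m\ne n$,
$$\langle|V_{mn}|^2\rangle=s,\qquad\langle V_{mn}^2\rangle=(2-\beta)s,\qquad\langle V_{nn}^2\rangle=(3-\beta)s.\tag{3}$$
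If $\beta=1$, then $T$, $V_x$, and the modes are real.

The main example is the Anderson model in dimension $d\ge2$. The cross-section is a cube of odd side $W$, with $S=W^{d-1}$ sites and Bloch phase $\theta$ across it. The site potentials are real, bounded, independent and identically distributed, with mean zero and variance one. This describes a tube threaded by a flux, or a transversally periodic medium at oblique incidence. The $V_{mn}$ are Fourier coefficients of the potential, so (B) holds with $\beta=2$ and $s=1/S$.

For almost every $\theta$ the $t_n$ are distinct, and (A) then fails for at most countably many $E$. Indeed, $\sum q_n\,dk_n/dE=\sum q_n[4-(E-t_n)^2]^{-1/2}$ cannot vanish identically, since the term with the largest $t_n$ has a singularity that no other term shares. An example with $\beta=1$ is a slice potential with the covariance of the Gaussian orthogonal ensemble. Site disorder between hard walls does not in general satisfy Eq. (3), and is not covered.

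A scattering state is a solution that is square summable on the right and bounded on the left. For $x\le0$ its component in mode $n\le N$ is $v_n^{-1/2}(c_ne^{ik_nx}+c_n'e^{-ik_nx})$. The reflection matrix is defined by $c'=rc$, and the albedo for incidence in mode $n$ is $a_n=(r^\dagger r)_{nn}$. For $\eta<0$ this is a stationary solution above threshold, as in Ref. [2], and nothing is claimed about its stability. We abbreviate
$$b=2|\eta|/s,\qquad\kappa=\beta N+2-\beta,\qquad v={\rm diag}(v_n).$$

**Theorem 1.** *Assume (A), (B), and $\eta\ne0$. Let $X$ be a complex $N\times N$ matrix, symmetric if $\beta=1$, with density*
$$P(X)\propto\exp\Bigl[-\tfrac12\beta b\sum_{m,n}(v_m+v_n)|X_{mn}|^2\Bigr].\tag{4}$$
*Let $\lambda\to0$ with everything else fixed. If $\eta>0$, then $r$ converges in distribution to the matrix (1). If $\eta<0$, then $r$ exists with probability tending to one, and converges in distribution to the inverse adjoint of (1).*

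For comparison, single scattering in the absorbing medium gives the amplitude
$$-\frac{i\lambda}{\sqrt{v_mv_n}}\sum_{x\ge1}(V_x)_{mn}\exp\bigl[i(k_m+k_n)x-\lambda^2\eta(v_m^{-1}+v_n^{-1})x\bigr],$$
which tends to the law (4) by the central limit theorem.

**Theorem 2.** *Let $\beta=2$ and $\eta<0$, and let $a_n$ be the albedo after the limit $\lambda\to0$. Let $N\to\infty$ in such a way that the empirical distribution of the velocities tends to a probability measure $\nu$ on $(0,2]$ with $\int d\nu(w)/w<\infty$. Suppose that $\ln(1/v_{\min})=o(N)$ and that the incident velocity tends to $v_0>0$. Then, for $x>0$,*
$${\rm Prob}\,(a_n-1\le bx)\to\exp\bigl[-\sqrt{2\bar v}\,H(v_0)/x\bigr],\tag{5}$$
*where $\bar v$ is the mean of $\nu$, and $H$ is the unique bounded positive solution on $(0,2]$ of*
$$H(w)\int\frac{H(w')\,d\nu(w')}{w+w'}=1.\tag{6}$$

In the Anderson model $b=2|\eta|S$, so the albedo is proportional to the area. For $d\nu=2w\,dw$ on $(0,1]$, Eq. (6) says that $2H$ is Chandrasekhar's function for conservative isotropic scattering.

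The square-summable solutions have $S$ decay rates, which are the positive Lyapunov exponents of Eq. (2). We denote the $N$ smallest by $\alpha_1\ge\dots\ge\alpha_N$, and define the localization length of the intensity by $\xi=1/(2\alpha_N)$. Put $\tau_0=1$ and
$$\tau_k=\det\Bigl[\sum_{n=1}^N\frac{v_n^{\,i+l+\beta-3}\,e^{-bv_n}}{\prod_{m\ne n}(v_m^2-v_n^2)}\Bigr]_{i,l=0}^{k-1},\qquad\mathcal D=\sum_{n=1}^N\frac1{v_n}\frac\partial{\partial v_n}.\tag{7}$$

**Theorem 3.** *Assume (A), (B), and $\eta\neq0$. For $1\le k\le N$,*
$$\lim_{\lambda\to0}\frac{2\alpha_k}{\lambda^2s}=\mathcal D\ln\Bigl|\frac{\tau_{k-1}}{\tau_k}\Bigr|.\tag{8}$$
*In particular, with a contour that encloses all $v_n$,*
$$\lim_{\lambda\to0}\frac1{\lambda^2s\,\xi}=\mathcal D\ln\oint\frac{dz}{2\pi i}\,z^{2-\beta}e^{bz}\prod_{n=1}^N\frac{z+v_n}{z-v_n}.\tag{9}$$

We begin the proofs by eliminating the evanescent modes and averaging over the fast phases. Both steps follow known methods [4,5]. By rescaling $\lambda$ and $\eta$ we may take $s=1$. Write the components of $(\psi_x,\psi_{x+1})$ in a propagating mode as
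$$(\phi_n+\phi_{\bar n},\ e^{ik_n}\phi_n+e^{-ik_n}\phi_{\bar n}),\qquad\bar n=n+N.$$
We use the $2N\times2N$ matrices
$$C=\begin{pmatrix}v&0\\0&-v\end{pmatrix},\qquad\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\hat V=\begin{pmatrix}V&V\\V&V\end{pmatrix},$$
where under the hat a matrix is restricted to the propagating modes.

One step to the left is the map $\mathcal T_x=\mathcal T^0(1+\mathcal N_x)$, where $\mathcal T^0$ is the free step and
$$\mathcal N_x(\psi,\psi')=\bigl(0,\,-(\lambda V_x-i\lambda^2\eta)\psi\bigr).$$
The space $\mathbb C^{2S}$ splits into the expanding, neutral, and contracting subspaces $\mathcal H_+,\mathcal H_0,\mathcal H_-$ of $\mathcal T^0=D_+\oplus D\oplus D_-$. Here $D={\rm diag}(e^{-ik_n},e^{ik_n})$, and the neutral block of $\mathcal N_x$ is $\mathcal N_{00}=C^{-1}(i\lambda\hat V_x+\lambda^2\eta\hat1)$.

Fix a small $c>0$. Let $\mathcal F_x\subset\mathcal W_x\subset\mathcal G_x$ be the data at $x$ of the solutions that, as $y\to+\infty$, are $O(e^{-cy})$, square summable, and $O(e^{cy})$, respectively. These spaces depend only on the $V_y$ with $y>x$. Exponential dichotomies are stable under small perturbations, so for small $\lambda$ the spaces $\mathcal F_x$ and $\mathcal G_x$ are graphs of maps of norm $O(\lambda)$ over $\mathcal H_+$ and $\mathcal H_+\oplus\mathcal H_0$.

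Each class in $\mathcal G_x/\mathcal F_x$ has exactly one representative without a component in $\mathcal H_+$. It has the form $\phi+\ell'_x\phi$, with $\phi\in\mathcal H_0$ and $\ell_x'\phi\in\mathcal H_-$, and we identify the class with $\phi$. Let $\ell_x:\mathcal H_+\to\mathcal H_0$ be the neutral part of the graph map of $\mathcal F_x$. Invariance of $\mathcal F$ gives $\ell_{x-1}D_+=D(\ell_x+\mathcal N_{0+})+O(\lambda^2)$. Therefore $\mathcal T_x$ acts on $\phi$ by
$$M_x=D\bigl[1+\mathcal N_{00}-\mathcal N_{0+}\mathcal N_{+0}+\mathcal N_{0-}\ell_x'-\ell_x\mathcal N_{+0}+O(\lambda^3)\bigr].\tag{10}$$
The terms with $\ell_x,\ell_x'$ are $O(\lambda^2)$, and their average over $V_x$ is $O(\lambda^3)$. Up to $O(\lambda^3)$, the term $-\mathcal N_{0+}\mathcal N_{+0}$ adds $\lambda^2V_xgV_x$ to $\lambda V_x$, where $g$ is a real diagonal matrix on the evanescent modes.

Since the energy is not real, $\dim\mathcal W_x=S$. Thus $\mathcal P_x=\mathcal W_x/\mathcal F_x$ is a stationary sequence of $N$-planes with $\mathcal P_{x-1}=M_x\mathcal P_x$. The representatives of $\mathcal P_0$ are precisely the scattering states. For these, Eq. (2) gives
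$$\phi^\dagger C\phi=2\,{\rm Im}\,\psi_0^\dagger\psi_1=2\lambda^2\eta\sum_{x\ge1}|\psi_x|^2 .$$
For $\eta>0$ the plane $\mathcal P_0$ is therefore spanned by the columns of $|C|^{-1/2}\binom1r$, with $\|r\|<1$. For $\beta=1$, conservation of the bilinear Wronskian gives $\phi^{\rm T}\sigma C\phi'=0$ on $\mathcal P_0$, that is, $r=r^{\rm T}$. We call a plane on which this bilinear form vanishes a null plane.

Conservation of the Wronskian between solutions at $\eta$ and $-\eta$ shows that their planes $\mathcal P_0$ are $C$-orthogonal. This is the duality of Ref. [11]: $r(-\eta)=[r(\eta)^\dagger]^{-1}$ whenever $r(\eta)$ is invertible. The same conservation law shows that the Lyapunov spectra at $\eta$ and $-\eta$ are opposite. Each is also symmetric about zero, because the law of an infinite medium is invariant under $x\to-x$. It therefore suffices to prove Theorems 1 and 3 for $\eta=b/2>0$.

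Let $\nabla_A$ be the vector field generated by a matrix $A$, acting on $k$-vectors or on $k$-planes $w$. Since $(C^{-1}\hat V)^2=0$, Eq. (10) gives, for smooth $f$ and an average over $V_x$ alone,
$$\langle f(M_xw)\rangle=(1+\lambda^2\mathcal A)(f\circ D)(w)+O(\lambda^3),\tag{11}$$
$$\mathcal A=\tfrac12\bigl\langle(\nabla_{iC^{-1}\hat V})^2\bigr\rangle+\nabla_{C^{-1}(\eta\hat1+i\hat e)},\qquad e=\langle VgV\rangle .$$
Let $\mathcal L$ be the average of $\mathcal A$ under conjugation by the compact group generated by $D$. By (A), only the diagonal of the first-order term survives. A covariance $\langle\hat V_{pq}\hat V_{p'q'}\rangle$ survives only if both entries are diagonal, or $(p',q')=(q,p)$, or $(p',q')=(\bar p,\bar q)$, where the bar reverses the direction of propagation. By (B), $\mathcal L$ is then the generator of the Stratonovich equation
$$d\phi=C^{-1}(i\,dK+\eta\,dt)\,\phi.\tag{12}$$
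Here $K$ is a Hermitian Brownian matrix, with $K=\sigma K^*\sigma$ if $\beta=1$, whose off-diagonal entries satisfy
$$dK_{pq}\,dK_{p'q'}=[\delta_{pq'}\delta_{qp'}+(2-\beta)\sigma_{pp'}\sigma_{qq'}]\,dt.\tag{13}$$
The diagonal of $K$ is an independent Brownian motion with drift. It generates diagonal unitary matrices, which preserve all the functions and reference measures in the stationarity calculations below. In those calculations we may therefore use Eq. (13) on the diagonal too.

We shall repeatedly use Echeverría's theorem [12]: for a non-exploding diffusion with smooth coefficients, a probability measure that annihilates $\mathcal Lf$ for all smooth $f$ of compact support is stationary.

**Lemma 1.** *Let $\omega_\lambda$ be probability measures on the $k$-planes such that $\int[(1+\lambda^2\mathcal A)(f\circ D)-f]\,d\omega_\lambda=O(\lambda^3)$ for every smooth $f$. Then every limit point $\omega$ as $\lambda\to0$ is invariant under $D$ and stationary for Eq. (12).*

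*Proof.* Invariance under $D$ is the leading order of the hypothesis. Apply the hypothesis to the group average $\bar f$ of $f$ and divide by $\lambda^2$. This gives $0=\int\mathcal A\bar f\,d\omega=\int\mathcal Lf\,d\omega$. ∎

We now come to the identity that makes Eq. (12) solvable. Write $\mathcal L=\mathcal L_0+Y$, with $Y$ the drift proportional to $\eta$. For a matrix $\Phi$ with $2N$ rows define
$$\rho=\Phi^\dagger\Phi,\qquad j=\Phi^\dagger C\Phi,\qquad h=\Phi^\dagger C^2\Phi.\tag{14}$$
These are matrix versions of the first three angular moments of the intensity in radiative transfer. The noise conserves $j$.

**Lemma 2.** *Let $B$ be a Hermitian matrix that is constant under the noise, and let $\Pi=\Phi B\Phi^\dagger$. If $\beta=1$, suppose that $\Pi-\sigma\Pi^{\rm T}\sigma$ commutes with $C$. Then $F=\exp(-\frac12\beta\,{\rm tr}\,Bh)$ satisfies*
$$\mathcal L_0F/F=\tfrac12\beta\bigl[{\rm tr}(B\rho Bh)-{\rm tr}(BjBj)\bigr]-\kappa\,{\rm tr}\,B\rho.\tag{15}$$

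*Proof.* Equation (13) gives $dK\,A\,dK=[{\rm tr}A+(2-\beta)\sigma A^{\rm T}\sigma]dt$. Since ${\rm tr}\,C^{-1}=0$ and $\sigma C\sigma=-C$, the Itô form of the noise is
$$d\Phi=iC^{-1}dK\,\Phi+\tfrac12(2-\beta)C^{-2}\Phi\,dt .$$
Hence
$$d\,{\rm tr}\,Bh={\rm tr}(A\,dK)+(2\kappa/\beta)\,{\rm tr}\,B\rho\,dt,\qquad A=i[\Pi,C].$$
For $\beta=1$ the hypothesis gives $\sigma A^{\rm T}\sigma=A$. In both cases, therefore, the quadratic variation is $(2/\beta)\,{\rm tr}A^2\,dt$. Now use ${\rm tr}A^2=2\,{\rm tr}(B\rho Bh)-2\,{\rm tr}(BjBj)$ and Itô's formula. ∎

*Proof of Theorem 1.* By Eq. (11) and stationarity, the law of $\mathcal P_0$ satisfies the hypothesis of Lemma 1. Its limit points are supported on the $N$-planes on which $\phi^\dagger C\phi\ge0$.

There is at most one stationary measure on these planes, by Weyl's argument. Start Eq. (12) from such a plane at time $-t$. Since $d(\phi^\dagger C\phi)=b|\phi|^2dt$, every solution in the plane satisfies
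$$b\int_{-t}^0|\phi|^2\,dt'\le\phi(0)^\dagger C\phi(0).$$
As $t\to\infty$, every limit point of the planes at time zero thus consists of solutions that are square integrable on $(-\infty,0]$. Nonzero solutions of that kind have $\phi(0)^\dagger C\phi(0)=b\int_{-\infty}^0|\phi|^2>0$, so they span a space of dimension at most $N$. The planes therefore converge to this space, whatever the initial law.

It remains to exhibit a stationary measure. Write $\Phi=|C|^{-1/2}\binom1rG$, with $G$ invertible, $\|r\|<1$, and $r=r^{\rm T}$ if $\beta=1$. The noise acts by automorphisms of this matrix ball, so it preserves the measure $\det(1-r^\dagger r)^{-\kappa}dr$ [13]. The drift acts by
$$Yr=-\eta(v^{-1}r+rv^{-1}),\qquad YG=\eta v^{-1}G,\qquad Yj=b\rho,\qquad Yh=bj.$$
Its divergence with respect to $dr$ is $-\kappa b\,{\rm tr}\,v^{-1}$. Because $\det(1-r^\dagger r)=\det j/|\det G|^2$, its divergence with respect to the invariant measure is
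$${\rm div}\,Y=-\kappa b\,{\rm tr}\,j^{-1}\rho .$$

Take $B=bj^{-1}$ in Lemma 2. For $\beta=1$, the square matrix $(\Phi,\sigma\Phi^*)$ transforms $C$ into ${\rm diag}(j,-j^*)$. Inverting this relation gives $\Pi-\sigma\Pi^{\rm T}\sigma=bC^{-1}$, so the lemma applies. The function $F$ depends only on $r$, and
$$YF/F=\tfrac12\beta b^2\bigl[{\rm tr}(j^{-1}\rho j^{-1}h)-N\bigr].$$
Comparison with Eq. (15) gives $\mathcal L_0F=YF+F\,{\rm div}\,Y$. This is the stationary Fokker–Planck equation for the measure $F\det(1-r^\dagger r)^{-\kappa}dr$.

Finally, put $X=r(1-r^\dagger r)^{-1/2}$, which inverts Eq. (1). Then
$${\rm tr}\,j^{-1}h={\rm tr}\,v(1+X^\dagger X+XX^\dagger),$$
so $F$ is proportional to the density (4). The matrices $r$ and $X$ have the same singular vectors, and their squared singular values are related by $R_i=\mu_i/(1+\mu_i)$. With $\Delta$ the Vandermonde determinant, the radial part of $dr$ is
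$$|\Delta(R)|^\beta dR=\prod_i(1-R_i)^\kappa\,|\Delta(\mu)|^\beta d\mu .$$
Thus $\det(1-r^\dagger r)^{-\kappa}dr=dX$, and the stationary measure is the law (4). It gives probability zero to $\det r=0$, so the case $\eta<0$ follows by duality. ∎

The reflection eigenvalues of the amplifier are $1+1/\mu_i$. For equal velocities the $\mu_i$ form the Laguerre ensemble of Ref. [2]. For $\beta=2$ and unequal velocities, $X$ is an instance of the generalized Wishart ensemble of Borodin and Péché [14]. Two applications of the Harish-Chandra integral [15] then give
$$P(\mu_1,\dots,\mu_N)\propto\bigl(\det\,[e^{-bv_n\mu_i}]\bigr)^2.\tag{16}$$
For either $\beta$, a common shift of all $\mu_i$ by $t$ multiplies their density by $\exp(-\beta bt\sum_nv_n)$. The smallest $\mu_i$ is therefore exponentially distributed, and the largest reflection eigenvalue of the amplifier obeys, for every $N$,
$${\rm Prob}\,(R_{\max}-1\le x)=\exp\Bigl(-\frac{\beta b}x\sum_nv_n\Bigr).\tag{17}$$

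*Proof of Theorem 2.* By Theorem 1, $a_n-1=[(X^\dagger X)^{-1}]_{nn}$. This is the inverse squared distance of column $n$ of $X$ from the span of the other columns. Let $u$ be a unit normal to that span, and put $p_m=|u_m|^2$. The columns are independent, so
$$a_n-1=\frac b{\zeta\,q_p(v_n)},\qquad q_p(w)=\sum_m\frac{p_m}{v_m+w},\tag{18}$$
with $\zeta$ a standard exponential variable independent of $p$. We must show that $1/q_p(v_n)\to\sqrt{2\bar v}\,H(v_0)$ in probability.

Parametrize the other $N-1$ columns by the hyperplane $u^\perp$ and by their coordinate matrix in it. The Jacobian is the squared modulus of the determinant of that matrix. Let $y_i$ be the eigenvalues of the compression of $v$ to $u^\perp$. The Gaussian integral in the corresponding eigenbasis shows that the density of $u$, relative to the uniform measure, is proportional to
$${\rm per}\Bigl[\frac1{y_i+v_l}\Bigr]_{i,\,l\ne n}\ \prod_i\prod_{l\ne n}\frac1{y_i+v_l},$$
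where per is the permanent. By Cramer's rule, $\prod_i(y_i+w)=q_p(w)\prod_m(v_m+w)$.

The $y_i$ interlace the velocities, so the permanent varies with $u$ by a factor of at most $v_{\max}/v_{\min}$. The same bound holds for $q_p(v_n)$. Up to a factor $e^{o(N)}$, the density of $p$ on the simplex is therefore proportional to $\prod_{l=1}^Nq_p(v_l)^{-1}$. This product is the marginal of the symmetric density
$$P(p,p')\propto\Bigl(\sum_{m,l}\frac{p_mp'_l}{v_m+v_l}\Bigr)^{-N}\tag{19}$$
on the product of two simplices. Given $p$, the vector $p'$ is the normalization of $\zeta_l/q_p(v_l)$, with independent standard exponentials $\zeta_l$. The same holds with $p$ and $p'$ interchanged.

Regard $p$ and $p'$ as probability measures on $[0,2]$, and note that $w\le1/q_p(w)\le w+2$. By Bernstein's inequality, replacing every $\zeta_l$ by $1$ changes the integral of a fixed continuous function against $p'$ by at most $\epsilon$, outside an event of probability $O(e^{-c(\epsilon)N})$. The same is true for $p$. These events remain negligible after multiplication of the density by $e^{o(N)}$.

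If $p$ converges weakly, then $1/q_p$ converges boundedly, and uniformly away from $w=0$. Moreover, $\nu$ has no mass at zero. Hence every limit in distribution of $(p,p')$ satisfies, almost surely,
$$dp'\propto d\nu/q_p,\qquad dp\propto d\nu/q_{p'}.\tag{20}$$
The densities of $p$ and $p'$ with respect to $\nu$ are bounded above. They are then also bounded below, because $\int d\nu/w<\infty$.

Equation (20) has only one solution, by the standard entropy argument [16]. The probability measure $d\pi\propto dp(w)\,dp'(w')/(w+w')$ has both marginals equal to $\nu$. If $\tilde\pi$ comes from a second solution, then $\ln(d\pi/d\tilde\pi)$ is a bounded function of $w$ plus a bounded function of $w'$. Its integral against $\pi-\tilde\pi$ vanishes, which forces $\pi=\tilde\pi$.

By symmetry $p=p'$. Thus $dp=H\,d\nu/\int H\,d\nu$, with $H$ the unique bounded positive solution of Eq. (6), and $1/q_p(v_0)=H(v_0)\int H\,d\nu$. Multiply Eq. (6) by $w$, integrate against $\nu$, and symmetrize in $w,w'$. This gives $(\int H\,d\nu)^2=2\bar v$, as required. ∎

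*Proof of Theorem 3.* We first reduce the problem to Eq. (12). The off-diagonal noise generates the Lie algebra $su(N,N)$ if $\beta=2$, and $sp(2N,\mathbb R)$ if $\beta=1$. By the support theorem, the corresponding group lies in the closed group generated by the support of the time-one solution matrix. It acts irreducibly on the $k$-vectors if $\beta=2$, and on the span of the $k$-vectors of null planes if $\beta=1$.

For an irreducible product of independent identically distributed matrices with finite logarithmic moments, every fixed nonzero vector grows almost surely at the same rate [17]. Call this rate $\Lambda_k$, and put $\chi(w)=\ln|w|$. By Itô's formula, $\Lambda_k=\int\mathcal L\chi\,d\omega$ for every stationary measure $\omega$ on $k$-planes (null planes if $\beta=1$).

On the lattice, the exponents on $\mathcal F$ stay bounded away from zero, so the $\alpha_k$ are the exponents of $M_x$ on $\mathcal P$. Extend the disorder to all $x\in\mathbb Z$, and propagate to the left a uniformly chosen $k$-plane in $\mathcal P_0$. Its volume grows at the rate $\alpha_1+\dots+\alpha_k$. Let $\omega_\lambda$ be a limit point of the averages over $x$ of its laws. By Eq. (11), $\omega_\lambda$ satisfies the hypothesis of Lemma 1, and
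$$\alpha_1+\dots+\alpha_k=\lambda^2\int\mathcal A\chi\,d\omega_\lambda+O(\lambda^3).$$
Both $\chi$ and any limit point $\omega$ are invariant under $D$, so $\int\mathcal A\chi\,d\omega=\int\mathcal L\chi\,d\omega=\Lambda_k$. It remains to prove that
$$2\Lambda_k=-\mathcal D\ln|\tau_k|.\tag{21}$$

For this we add to the state a matrix $Q$, which plays the role of the Gram matrix of the solutions over the past. Let $\Phi$ be a $2N\times k$ solution of Eq. (12). For $\beta=2$ put $\Psi=\Phi$ and $\Sigma=1$. For $\beta=1$ put $\Psi=(\Phi,\sigma\Phi^*)$ and $\Sigma={\rm diag}(1_k,-1_k)$. From now on $\rho,j,h$ are formed from $\Psi$. The evolution is
$$d\Psi=C^{-1}(i\,dK\,\Psi+\eta\Psi\Sigma\,dt),\qquad dQ=\rho\,dt,\qquad Q>0.$$
For $\beta=1$, a fixed unitary change of the column basis makes $\rho$ and $h$ real symmetric, and $ij$ and $i\Sigma$ real antisymmetric. We take $Q$ real symmetric in that basis. Consider the measure
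$$(\det Q)^{-\kappa}\exp\bigl(-\tfrac12\beta\,{\rm tr}\,Q^{-1}h\bigr)\ \delta\bigl(j-\eta\Sigma Q-\eta Q\Sigma\bigr)\,d\Phi\,dQ.\tag{22}$$
On its support $j$ is invertible, so $\Psi$ has full rank and the delta function defines a smooth measure on a submanifold. For $\beta=1$, the constraint also forces $\Phi$ to span a null plane.

Every vector field of the evolution preserves $d\Phi\,dQ$ and conserves the argument of the delta function. Stationarity therefore amounts to $\mathcal L_0F=YF$ on the support, where $F$ is the prefactor of the delta function and $Y$ now includes $YQ=\rho$. Since $Yh=\eta(\Sigma j+j\Sigma)$,
$$YF/F=\tfrac12\beta\bigl[{\rm tr}(Q^{-1}\rho Q^{-1}h)-\eta\,{\rm tr}\,j(Q^{-1}\Sigma+\Sigma Q^{-1})\bigr]-\kappa\,{\rm tr}\,Q^{-1}\rho .$$
On the support, $\eta(Q^{-1}\Sigma+\Sigma Q^{-1})=Q^{-1}jQ^{-1}$. The right-hand side is then exactly Eq. (15) with $B=Q^{-1}$. Lemma 2 applies to $\Psi$ because $\Pi=\sigma\Pi^{\rm T}\sigma$ for $\beta=1$.

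The unimodular group $GL(k,\mathbb C)$ of changes of basis of $\Phi$ acts freely and properly, and commutes with the evolution. To pass to the quotient, substitute $Q=G^\dagger G$ and $\Psi\to\Psi G$. Here $G\in GL(k,\mathbb C)$ for $\beta=2$ and $G\in GL(2k,\mathbb R)$ for $\beta=1$. Relative to the Haar measure $dG$, the factors $d\Phi$, $dQ$, $\delta$, and $(\det Q)^{-\kappa}$ contribute the following powers of $|\det G|$:
$$4N+2k-2k-2\kappa=0\quad(\beta=2),\qquad2N+(2k+1)-(2k-1)-2\kappa=0\quad(\beta=1).$$
The measure (22) is thus invariant under $GL(k,\mathbb C)$, and its quotient is represented by
$$\exp\bigl(-\tfrac12\beta\,{\rm tr}\,h\bigr)\,\delta\bigl(j-\eta Z-\eta Z^\dagger\bigr)\,d\Phi\,dZ,\qquad Z=G\Sigma G^{-1}.\tag{23}$$
For $\beta=2$ we have $Z=1$. For $\beta=1$, $dZ$ is the invariant measure on $GL(2k,\mathbb R)/GL(k,\mathbb C)$. The total mass $\mathcal Z(v)$ is computed below and is finite. After normalization we therefore have a stationary probability measure on the quotient.

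The quantity $\ln\det Q-(2/\beta)\ln\det\Phi^\dagger\Phi$ is a function on the quotient, hence a stationary process. Also $d\ln\det Q={\rm tr}\,Q^{-1}\rho\,dt$. The ergodic theorem gives
$$2\Lambda_k=\tfrac12\beta\,\langle{\rm tr}\,\rho\rangle,$$
with the average taken in the normalized measure (23). This average is generated by replacing $C^2$ by $C^2+\epsilon$ in the exponent. Put $\tilde v_n=v_n+\epsilon/v_n$, and rescale rows $n$ and $\bar n$ of $\Phi$ by $(\tilde v_n/v_n)^{1/2}$. The modified mass becomes $\prod_n(\tilde v_n/v_n)^{2k}\mathcal Z(\tilde v)$. Differentiation at $\epsilon=0$ yields
$$2\Lambda_k=-\mathcal D\ln\Bigl(\mathcal Z\prod_nv_n^{2k}\Bigr).\tag{24}$$

We compute $\mathcal Z$ up to constants independent of the velocities. Let $J(j)$ be the density of $j$ under the measure $\prod_nv_n^{2k}\exp(-{\rm tr}\,\Phi^\dagger C^2\Phi)\,d\Phi$. It is invariant under conjugation by $U(k)$ if $\beta=2$, and by $O(2k)$ if $\beta=1$. It is continuous at invertible $j$, since $J(G^\dagger jG)$ is a power of $|\det G|$ times a Laplace transform in $GG^\dagger$.

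The Cartan components of $j$ are $x_a=(\Phi^\dagger C\Phi)_{aa}$, for $a=1,\dots,k$. Up to a constant, their joint density is $\prod_af(x_a)$, where for $x>0$
$$f(x)=\int\frac{dt}{2\pi}\,\frac{e^{itx}}{\prod_n(v_n^2+t^2)}=\sum_nf_ne^{-v_nx},\qquad f_n=\frac1{2v_n\prod_{m\ne n}(v_m^2-v_n^2)}.$$
Harish-Chandra's formula [15] implies that an invariant density $J$ on a compact Lie algebra and its Cartan marginal $\tilde J$ satisfy $\varpi(x)J(x)\propto\varpi(\partial_x)\tilde J(x)$, where $\varpi$ is the product of the positive roots. Here $\varpi=\Delta(x)$ for $\beta=2$ and $\varpi=\Delta(x^2)$ for $\beta=1$. Consequently, with $i=0,\dots,k-1$,
$$J(x)\propto\frac{\det[f^{(i)}(x_a)]}{\Delta(x)}\quad(\beta=2),\qquad J(x)\propto\frac{\det[f^{(2i)}(x_a)]}{\Delta(x^2)}\quad(\beta=1).$$

For $\beta=2$ we need $J$ at $x_1=\dots=x_k=b$. This is proportional to $\det[f^{(i+l)}(b)]$, hence to $\tau_k$.

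For $\beta=1$ we use polar coordinates $G=O\bigoplus_a{\rm diag}(e^{t_a},e^{-t_a})$, with $O$ orthogonal. The matrix $\eta(Z+Z^\dagger)$ then has eigenvalues $\pm x_a$, with $x_a=b\cosh2t_a$. In the radial measure of a symmetric space, a positive root $\alpha$ with multiplicities $(m_+,m_-)$ contributes $|\sinh\alpha|^{m_+}(\cosh\alpha)^{m_-}$ [18]. Here the roots $t_a\pm t_c$ have multiplicities $(1,1)$, and the roots $2t_a$ have $(1,0)$. The radial measure is
$$\prod_a\sinh2t_a\prod_{a<c}\bigl|\sinh2(t_a-t_c)\sinh2(t_a+t_c)\bigr|\,dt\ \propto\ |\Delta(x^2)|\,dx,\qquad x_a>b.$$
The Vandermonde determinants cancel. We expand the remaining determinant by the Cauchy–Binet formula and use the de Bruijn–Schur identity [19],
$$\int_{0<x_1<\dots<x_k}\det[e^{-w_ix_a}]\,dx=\prod_i\frac1{w_i}\prod_{i<l}\frac{w_i-w_l}{w_i+w_l}.$$
The result is
$$\mathcal Z\prod_nv_n^{2k}\propto\int_{b<x_1<\dots<x_k}\det[f^{(2i)}(x_a)]\,dx=\pm\sum_{|I|=k}\Delta(v_I)^2\prod_{n\in I}\frac{f_ne^{-bv_n}}{v_n}\propto\tau_k,$$
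where $I$ runs over subsets of $\{1,\dots,N\}$. This proves Eq. (21) for both values of $\beta$, and with it Eq. (8).

Finally, the Cauchy–Binet expansions of $\tau_{N-1}$ and $\tau_N$ give
$$\frac{\tau_{N-1}}{\tau_N}=\pm\sum_mv_m^{3-\beta}e^{bv_m}\prod_{n\ne m}\frac{v_m+v_n}{v_m-v_n}.$$
Up to a constant, this is the sum of the residues in Eq. (9). ∎

The computation of $\Lambda_k$ for the diffusion (12) did not use (A). It holds for all positive velocities, with Eq. (7) extended by continuity when some coincide. If all velocities equal $v$, the noise is unitarily invariant and Eq. (12) is the isotropic model of Refs. [2,7], up to unitary factors that do not affect the exponents. Its mean free path is $l=v^2/(N+2-\beta)$, and its gain per mean free path is $\gamma=-2\eta l/v$. Equation (9) becomes
$$\frac l\xi=\frac{3-\beta+y\,g_\beta'(y)/g_\beta(y)}{N+2-\beta},\qquad y=(N+2-\beta)|\gamma|,\tag{25}$$
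where $g_2(y)=e^yL^{(1)}_{N-1}(-2y)$, $g_1=g_2'$, and $L^{(1)}_{N-1}$ is a Laguerre polynomial. This is the exact solution sought in Ref. [7].

For $N\to\infty$ at fixed $z=N\sqrt{8|\gamma|}$, the Laguerre series tends to a modified Bessel function, and
$$\frac{Nl}\xi\to\frac z2\,\frac{I_{2-\beta}(z)}{I_{3-\beta}(z)}.\tag{26}$$
The interpolation of Ref. [7] gives $2/\beta+z/2$ instead. The first correction to the passive localization length is thus linear in $|\gamma|$, whereas the interpolation has a square root.

In summary, under assumptions (A) and (B) the weak-disorder reflection problem is exactly solvable with the true mode velocities. The reflection matrix is, in distribution, an explicit function of the single-scattering matrix. Superreflection survives the removal of the isotropy assumption, and the localization length is known for every nonzero gain or loss. The weak-disorder limit was taken at fixed cross-section, so the results do not cover samples wider than the mean free path. Hard walls, finite sample length, and the relaxation of the unstable state above threshold are also not treated here.
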